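# The Price of Commitment in Sequential Hiring with Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that learns about contingent workers by employing them must book them before they can start. Lee, Chao, and Duenyas (2026) model this as a multi-play bandit with $k$ workers, $m$ positions, a hiring cost, and random start delays of mean at most $\omega$. They tie each hire to the worker it will replace. We ask what the firm gains by keeping many hires pending and choosing the outgoing worker on arrival, and what it still loses because hires are binding. For $k\ge 2m$ and time-invariant delay distributions, we determine the minimax regret in all parameters, up to logarithmic factors. Over a long enough horizon, delay costs at least order $k\omega$ with paired hires, order $(m+\sqrt k)\,\omega$ with binding unpaired hires, and order $m\omega$ if hires can be cancelled for free. With a cancellation fee $f$ and delays whose $p$th moment is at most $\omega^p$, the term $\sqrt k$ becomes $(k\min\{1,f/\omega\})^{1/(p+1)}$. One policy attains these rates for every $p$ without knowing the delay distributions.

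*Keywords:* hiring, binding offers, delayed actions, multi-play bandit, minimax regret.

## 1 Introduction

A firm that staffs positions through a platform learns how productive a candidate is only after the candidate starts, which may be long after the booking. To learn quickly, it has to book new candidates while earlier bookings are still outstanding.

To illustrate, consider one position and a pool containing one excellent worker. If the firm books candidates one at a time, it waits through a delay for each. If it books them all at once, it finds the excellent worker early. The remaining candidates then keep arriving, however. Each has been promised work, and each can displace the excellent worker, who must be booked again and waited for again. This leads to our question: *how much of the cost of delay can a firm remove by overlapping its hires, when it must honor them?*

In this paper, we answer the question with upper and lower regret bounds that match up to logarithmic factors.

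### 1.1 Motivation for the Modeling Framework

The delayed replacement bandit of Lee et al. (2026) involves two commitments.

**Commitment to the outgoing worker.** Their general model lets the firm decide whom to remove when the new worker arrives. For tractability, they analyze a paired formulation in which this decision is made at booking. A worker can be in only one pending pair, so at most $m$ hires are outstanding.

**Commitment to the incoming worker.** A booked worker joins the workforce on arrival, whatever the firm has learned in the meantime.

Their lower bounds are inherited from the frictionless problem and do not involve the delay. They therefore put no price on either commitment.

### 1.2 Main contributions

**Modeling contributions.** We drop the first commitment and let the firm buy out the second for a fee $f\in[0,\infty]$. The case $f=\infty$ is the unpaired model with binding hires. Suppose that $k\ge2m$ and that delays have $p$th moment at most $\omega^p$, and let $c$ be the hiring cost. We show that the minimax regret over $T$ periods is, up to logarithmic factors,

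$$
\Psi:=\min\Big\{mT,\ \sqrt{mkT}+kc+m\omega+\min\big\{T,\ \omega(\beta k)^{1/(p+1)}\big\}\Big\},
\qquad \beta:=\min\{1,f/\omega\}. \tag{1}
$$

The last term is the price of honoring hires. It grows sublinearly in the pool size and does not grow with the team size.

**Methodological contributions.** First, we prove a lower bound that applies even after the firm has identified the best workers. A firm that books slowly finds a good worker late, and a firm that books quickly is disrupted by late arrivals. Balancing these losses gives the exponent $1/(p+1)$.

Second, we design a policy, TR-LCB (Trial-and-Recall with Lower Confidence Bounds). It sends all late arrivals that it admits to one position, where they displace one another. It also limits how often a displaced worker is rebooked, because every booking risks another long delay.

Third, the policy cannot wait for all candidates to arrive, so its trials can fail. We handle this with a monotone potential that contracts in expectation over each learning cycle.

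The closest work is Lee et al. (2026). Their paired policy DR-UCB has regret
$$O\big(\sqrt{mkT\log T}+km(c+\omega)^2\operatorname{polylog}T\big),$$
so pairing preserves the leading order in $T$ when the other parameters are fixed. Our bound has more logarithmic factors, but its dependence on both frictions is optimal up to those factors. We also show that, with long delays, every paired policy can have linear regret where TR-LCB has regret $\tilde O(T^{5/6})$.

Section 2 reviews the literature. Section 3 gives the model, Section 4 the policy, and Section 5 the results. Section 6 concludes. The proofs are in the appendices.

## 2 Literature Review

### 2.1 Hiring with Outstanding Offers

Purohit et al. (2019) and Epstein and Ma (2024) study sequential and parallel offers when acceptance is uncertain. Babaioff et al. (2009) study online selection with paid cancellations. In these models, values are known or revealed on inspection. In ours, a candidate can be evaluated only by occupying a position.

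### 2.2 Multi-Armed Bandit Learning

**Multiple plays and switching costs.** The frictionless rate $\sqrt{mkT}$ is known up to logarithms (Kveton et al., 2014; Lattimore et al., 2018). Switching costs and budgets are treated by Agrawal et al. (1990), Cesa-Bianchi et al. (2013), and Simchi-Levi and Xu (2019). Switches in these papers take effect immediately.

**Delayed feedback.** Joulani et al. (2013) obtain an additive penalty of order $k\omega$ for single-play bandits, and Lancewicki et al. (2021) remove the factor $k$. Schlisselberg et al. (2026) find a penalty that grows with the square root of the dimension in linear bandits. It arises from dependence between delays and losses, whereas our delays are independent of output. Ryabchenko et al. (2025) limit the number of outstanding observations. In none of these models does a late arrival change the action being played.

**Unreliable actions.** In bandits with action erasures, the previous arm is played until a new command gets through. For erasure probability $\epsilon$, the minimax regret is $\tilde\Theta(\sqrt{kT}+k/(1-\epsilon))$ (Hanna et al., 2024; Karakas et al., 2025). Our comparison bound for paired hires, Proposition 5.4, adapts their search argument. An erased command never arrives later, so the last term of (1) has no counterpart there.

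**Design ideas.** Our policy borrows halving precision levels from Auer and Ortner (2010), and the protection of clearly good arms from Bubeck et al. (2013). It uses random start times to avoid collisions, as in ALOHA (Abramson, 1970), and a rent-or-buy rule for cancellations (Karlin et al., 1988).

## 3 Problem Formulation

### 3.1 Workers and Positions

There are $k$ workers and $m<k$ positions. In each period of employment, worker $j$ produces an independent draw from an unknown distribution on $[0,1]$ with mean $\mu_j$. For the analysis we label workers so that $\mu_1\ge\dots\ge\mu_k$. The workers in $A^*:=\{1,\dots,m\}$ are *optimal*. We write $\mu(A):=\sum_{j\in A}\mu_j$ and $\Delta:=\mu_m-\mu_{m+1}$.

### 3.2 Hiring, Delays, and Cancellations

A worker is *active*, *pending*, or *idle*. Initially a given set $A_0$ of $m$ workers is active and the rest are idle. Period $t$ has three steps.

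1. The firm hires any number of idle workers, one at a time, paying $c\ge0$ for each. A hired worker $j$ is pending until it arrives in period $t+D_{j,t}$.
2. The workers due in period $t$ arrive one after another. The firm either admits each one in place of an active worker of its choice, who becomes idle, or pays $f$ to cancel the hire, in which case the arriving worker becomes idle.
3. The resulting active workforce $A_t$ produces, and the firm observes each member's output.

The delays $D_{j,t}\in\{0,1,\dots\}$ are independent of one another and of the outputs. Each is distributed as a variable $D_j$, whose unknown distribution may depend on $j$ but not on $t$. The firm knows $T$ and an integer $\omega\ge1$ with $\mathbb E D_j\le\omega$ for all $j$. For $p\ge1$, let $\mathcal C_p$ be the class of instances with $\mathbb E D_j^p\le\omega^p$ for all $j$.

**Remark 3.1 (Simultaneous arrivals).** More than $m$ workers may be due at once, so a convention is needed. Under step 2, a worker just admitted can be replaced by a later arrival in the same period. Our upper bounds hold for every arrival order. Our lower bounds hold even if the firm chooses the order.

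### 3.3 Objective

Let $J_T$ be the expected total of hiring costs and cancellation fees. The regret is
$$
\operatorname{Regret}(T):=\mathbb E\sum_{t=1}^T\big(\mu(A^*)-\mu(A_t)\big)+J_T .
$$

## 4 TR-LCB: A Learning-Based Policy

The policy has three components: a trial rule, a removal rule, and a recall rule. Throughout, $\Lambda:=\lceil\log_2(2kT)\rceil$.

### 4.1 Productivity Estimates and Holders

Each worker has a *rating* $L_j$, initially $0$. To *update* a worker with $n\ge1$ observed outputs of average $\bar\mu_j$, set
$$
L_j\leftarrow\max\big\{L_j,\ \bar\mu_j-\sqrt{\Lambda/n}\big\}.
$$
An update has no effect when $n=0$. Ratings change only at the updates specified below.

The $m$ workers with the highest ratings form the set $H$ of *holders*. Ties are broken by a fixed order that puts $A_0$ first. Let $\lambda$ be the lowest rating in $H$.

Each holder owns one position. Initially, and whenever $H$ changes, active holders are assigned the positions they occupy. The other holders are assigned the remaining positions.

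### 4.2 Algorithm Design and Learning Cycles

Cycle $s=1,2,\dots$ consists of rounds $r=1,\dots,\Lambda$. Each of its rounds lasts $4\tau_s$ periods, where $\tau_s:=2^{s+2}\Lambda\omega$. A round has a *trial phase*, which may be skipped, followed by a *holding phase*.

**Algorithm 1 (Round $r$ of cycle $s$).**

1. Set $\varepsilon:=2^{1-r}$ and $n_r:=16\Lambda/\varepsilon^2$. Call a position *open* if its holder's rating is at most $\lambda+\varepsilon$. Let $q\ge1$ be the number of open positions, and set
$$V:=\big\lceil 4\Lambda(\omega+3kn_r/q)\big\rceil .$$
2. If $V>\tau_s$, skip to step 3. Otherwise run a trial phase of $3V$ periods.
   - The *challengers* are the non-holders who are idle at the start of the phase and have $L_j\ge\lambda-\varepsilon$.
   - Each challenger independently draws a uniform open position and a uniform period among the first $V$ periods of the phase. It is hired in that period.
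   - At the end of the phase, update the challengers who have arrived and recompute $H$. All workers then cease to be challengers.
3. The rest of the round, at least $\tau_s$ periods, is the holding phase. At its end, update the holders.

The next two rules operate in both phases. For them, divide time into consecutive *blocks* of $\omega$ periods.

### 4.3 Removal Rule

An arriving holder takes its own position. An arriving challenger takes the position it drew. Any other arriving worker is a *straggler*.

In each block, the firm cancels the first $\lfloor\omega/f\rfloor$ stragglers, meaning all of them if $f=0$ and none if $f>\omega$. Every further straggler in the block takes position 1.

### 4.4 Recall Rule

An active worker who is neither a holder nor a challenger is a *stand-in*. A position is *unattended* if a stand-in occupies it and its holder is idle. In the first period of each block, the firm hires the holder of every unattended position. We call such a hire a *recall*.

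Waiting for the next block is deliberate. Suppose a holder's delay is $k\omega$ with probability $1/k$ and is zero otherwise. If $k$ stragglers arrive in quick succession, recalling the holder after each would produce a delay of $k\omega$ with constant probability.

## 5 Theoretical Guarantee

We begin with the lower bound. Recall $\Psi$ and $\beta$ from (1).

**Proposition 5.1 (Minimax lower bound).** *There is a universal constant $C_0>0$ such that, for all $k\ge2m$, $T\ge1$, $\omega\ge1$, $c\ge0$, $f\in[0,\infty]$, and $p\ge1$, every policy has $\operatorname{Regret}(T)\ge C_0\Psi$ on some instance in $\mathcal C_p$. This holds even if all workers share a known delay distribution and the firm observes each delay when it makes the hire.*

The upper bound depends on the tails of the actual delay distributions through
$$
\kappa:=\min_{x\in\{0,1,2,\dots\}}\Big\{x+\beta\sum_{j=1}^k\mathbb P(D_j>x\omega)\Big\},
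\qquad
\Gamma:=m\omega+\min\{\kappa\omega,T\}.
$$

**Theorem 5.2 (Instance-independent regret bound).** *There is a universal constant $C_1$ such that, for all $m<k$, TR-LCB satisfies*
$$
\operatorname{Regret}(T)\le C_1\big(\Lambda^2\sqrt{mkT}+\Lambda^2kc+\Lambda^3\Gamma\big).
$$

**Explanation of regret.** The first term is the statistical cost of learning, and the second is the cost of booking the pool. Within $\Gamma$, the term $m\omega$ is the cost of filling the team with good workers. The index $\kappa$ measures the damage done by stragglers. After a trial phase, we write off one position for $x$ blocks. Each straggler arriving later costs about $\min\{f,\omega\}=\beta\omega$. The policy does not need to know the best $x$.

**Corollary 5.3 (Minimax regret).** *For $k\ge2m$, the minimax regret over $\mathcal C_p$ lies between $C_0\Psi$ and $2C_1\Lambda^3\Psi$.*

**Proof.** Let $\theta:=(\beta k)^{1/(p+1)}$. If $\beta=0$, then $\kappa=0$. Otherwise Markov's inequality with $x=\lceil\theta\rceil$ gives $\kappa\le x+\beta kx^{-p}\le2\theta+1$. Hence $\Gamma\le2(m\omega+\min\{\theta\omega,T\})$. Use TR-LCB when $\Psi<mT$, and never hire otherwise. The lower bound is Proposition 5.1. ∎

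**Paired hires.** These rates require many hires to be pending at once.

**Proposition 5.4 (Limited number of pending hires).** *Let $k\ge2m$, and let every delay equal $\omega$. A policy that has at most $Q$ hires pending at the end of every period has, on some instance,*
$$\operatorname{Regret}(T)\ge\tfrac18\min\{mT,\ mk\omega/Q\}.$$
*In particular, every paired policy has worst-case regret at least $\frac18\min\{mT,k\omega\}$.*

Table 1 compares the contracts when only the mean delay is bounded.

| Contract | Cost of delay | Regret for $m=c=1$, $\omega=k^2$, $T=k^3$ |
|---|---|---|
| Paired | $\Omega(k\omega)$ | $\Theta(T)$ |
| Unpaired, binding | $\tilde\Theta\big((m+\sqrt k)\,\omega\big)$ | $\tilde\Theta(T^{5/6})$ |
| Unpaired, free cancellation | $\tilde\Theta(m\omega)$ | $\tilde\Theta(T^{2/3})$ |

*Table 1: Minimax rates over $\mathcal C_1$. The middle column omits truncation by the horizon.*

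**When commitment is cheap.** Honoring hires costs at most logarithmic factors in each of three cases.

- *Large teams.* If $m\ge\sqrt k$, then $m\omega$ dominates the last term of (1).
- *Light tails.* Geometric delays with mean at most $\omega$ have $\mathbb P(D_j>x\omega)\le2^{-x}$, so $\kappa\le\log_2k+2$.
- *Small fees.* For $p=1$, the last term of (1) is at most $\sqrt{kf\omega}$. This is at most $kc+\omega$ when $f\le c$.

**Instance-dependent regret.** The same policy adapts to the gap $\Delta$.

**Theorem 5.5 (Instance-dependent regret bound).** *There is a universal constant $C_2$ such that, if $\Delta>0$, TR-LCB satisfies*
$$
\operatorname{Regret}(T)\le C_2\big(\Lambda^4k/\Delta+\Lambda^2kc+\Lambda^3\Gamma\big).
$$

The instances behind our delay lower bounds have $\Delta=1$. The differences between contracts therefore appear on statistically easy instances, even when the delay terms are far below $\sqrt{mkT}$.

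**Remark 5.6 (Common start dates).** Lee et al. allow the delay distribution to depend on the period. In that generality, the advantage over pairing can vanish. If all workers can start only on common dates $\omega$ periods apart, the bound $\frac18\min\{mT,k\omega\}$ applies to every policy (Appendix E.2).

## 6 Concluding Remarks

Overlapping hires reduces the worst-case cost of delay from at least $k\omega$ to about $(m+\sqrt k)\omega$. The excess over $m\omega$ comes from late arrivals that the firm must honor. It is governed by the tail of the delay and by the cancellation fee.

We have not optimized the logarithmic factors, and our lower bounds assume $k\ge2m$. The upper bound also uses the convention of Remark 3.1. A contract that guarantees every arriving worker a minimum tenure would prevent stragglers from sharing one position, and its minimax regret remains open.

# Appendices: Proofs

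## A Notation and Structure for Proofs

Let $S$ be the last cycle begun by period $T$. Cycle $s$ has more than $2^s$ periods, so $S\le\Lambda$. Hence at most $\Lambda^2$ rounds begin.

Ratings never decrease, so only a worker being updated can enter $H$. It follows that $H$ changes only at the end of a trial phase, and that a worker entering $H$ is not pending. A pending holder is therefore always waiting on a recall. By the removal rule, an active holder always occupies its own position.

Let $\mathcal G$ be the event that, for every worker $j$ and every sample size $n$ it reaches by period $T$, the average of its first $n$ outputs is within $\sqrt{\Lambda/n}$ of $\mu_j$. Let $\mathcal G_s\supseteq\mathcal G$ be the same event for the outputs observed before cycle $s$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2kTe^{-2\Lambda}\le1/(2kT)$. While these bounds hold, $L_j\le\mu_j$ for all $j$, so $\lambda\le\mu_m$. Moreover, an update based on $n$ outputs leaves
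$$
\mu_j-L_j\le2\sqrt{\Lambda/n}. \tag{2}
$$

Let $B_t$ be obtained from $A_t$ by replacing each stand-in with the holder of its position. It consists of $m$ distinct workers. Let $I$ be the total number of periods worked by stand-ins, summed over positions. Since $mT\,\mathbb P(\mathcal G^c)\le1$,
$$
\operatorname{Regret}(T)\le1+J_T+\mathbb EI+\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{t=1}^T\big(\mu(A^*)-\mu(B_t)\big)\Big]. \tag{3}
$$
Appendix B bounds $J_T$ and $\mathbb EI$. Appendices C and D bound the last term.

## B Bounding the Switching Regret

Let $W$ be the total number of periods that optimal workers spend pending, summed over these workers.

**Lemma B.1.** *We have $\mathbb EI\le6\Lambda^2\Gamma$, $\mathbb EW\le4\Lambda^2\Gamma$, and $J_T\le4\Lambda^2kc+2\Lambda^2\Gamma$.*

**Proof.** Let $Z_b$ be the number of stragglers arriving in block $b$, and let $Y:=\sum_b\min\{1,\beta Z_b\}$. The fees paid in block $b$ are at most $\omega\min\{1,\beta Z_b\}$. A straggler is admitted in that block only if $\beta Z_b\ge1$. Thus total fees are at most $\omega Y$, and stragglers are admitted in at most $Y$ blocks.

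*Counting stragglers.* Let $x$ attain the minimum defining $\kappa$. Every straggler falls into one of three classes, associated with the end of some trial phase.

- It was recalled, and left $H$ at the end of that phase while pending. There are at most $m$ such workers per phase.
- It was hired as a challenger in that phase and arrives within $xω$ periods of its end. Such arrivals lie in at most $x+1$ blocks.
- It was hired as a challenger in that phase and arrives later, so its delay exceeds $x\omega$. The expected number of these is at most $\sum_j\mathbb P(D_j>x\omega)$.

Hence $\mathbb EY\le\Lambda^2(m+1+\kappa)$. Also $Y\le T/\omega+1$. Together these give $\omega\,\mathbb EY\le2\Lambda^2\Gamma$.

*Counting recalls.* Mark a pair (position $a$, block $b$) if a trial phase ends in $b$, or if $a=1$ and a straggler is admitted in $b$. The number $M$ of marked pairs is at most $m\Lambda^2+Y$. Therefore $\omega\,\mathbb EM\le3\Lambda^2\Gamma$. Since $\kappa\le k$, we also have $\mathbb EM\le3k\Lambda^2$.

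No position is unattended just after the recalls at the start of a block. A position can become unattended only when a trial phase ends or a straggler is admitted to it. So a position is unattended during a block only if that pair is marked. It follows that there are at most $M$ recalls, and that positions are unattended for at most $\omega M$ periods in total.

*Conclusion.* When a stand-in works, its position is either unattended or has a holder waiting on a recall. Each delay is independent of the decision to hire, so the expected total delay of recalls is at most $\omega\,\mathbb EM$. This gives $\mathbb EI\le2\omega\,\mathbb EM$.

Optimal workers are hired as challengers at most $m\Lambda^2$ times, so $\mathbb EW\le\omega(m\Lambda^2+\mathbb EM)$. Finally, there are at most $k\Lambda^2+M$ hires in all. The three bounds follow. ∎

## C Bounding the Sampling Regret

### C.1 Trials Usually Succeed

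A challenger's trial in round $r$ *succeeds* if it works at least $n_r$ periods during the trial phase.

**Lemma C.1.** *Consider a trial phase that ends by period $T$. Given the history at its start, each challenger's trial fails with probability at most $1/(4\Lambda)$.*

**Proof.** Fix a challenger $i$. Condition also on the delays of hires pending at the start of the phase, the draws of the other challengers, and all $D_{j,t}$ with $j\ne i$. We construct from these data a set $\mathcal P$ of at most $3k$ pairs (position, period) that covers every admission in the phase other than that of $i$.

The initially pending workers and the other challengers contribute at most $k$ pairs. Their arrival periods are fixed by the conditioning, and so are the positions they would take.

All remaining admissions come from recalls made during the phase. There are two kinds.

- The position was unattended when the phase began. The recall is then made at the first block start in the phase. There are at most $m$ possibilities.
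- A straggler was admitted to position 1 during the phase. The recall is then made at the next block start. Since $H$ is fixed during the phase, every such straggler was pending when the phase began. There are at most $k$ possibilities.

For each possible recall, the worker, the position, and the hiring period are fixed, and hence so is the arrival period. We include its pair in $\mathcal P$ whether or not the recall occurs.

Let $a$ and $u$ be the position and period drawn by $i$, and let $D:=D_{i,u}$. The delay distribution does not depend on the period, so $D$ is independent of $(a,u)$. Given $D$, the pair $(a,u+D)$ is thus uniform on $qV$ pairs.

Since $n_r\le V$, the trial succeeds if $D\le V$ and $\mathcal P$ contains no pair $(a,t)$ with $u+D\le t<u+D+n_r$. By Markov's inequality and a union bound, the failure probability is at most
$$
\frac{\omega}{V}+\frac{3kn_r}{qV}\le\frac1{4\Lambda}.\qquad∎
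$$

### C.2 A Monotone Potential

For $i\le m$, let $z_i$ be the $(m-i+1)$th largest of $L_{i+1},\dots,L_k$. Define
$$
y_i:=\max\{L_i,z_i\},\qquad v_i:=\mu_i-y_i .
$$
The largest $m-i+1$ values among $L_i,\dots,L_k$ consist of $y_i$ and the largest $m-i$ values among $L_{i+1},\dots,L_k$. By induction, $y_1,\dots,y_m$ are the holders' ratings in some order. Each $v_i$ is nonincreasing in time.

Only $m-i$ of the workers $i+1,\dots,k$ are optimal. So, while the confidence bounds hold,
$$
z_i\le\mu_{m+1},\qquad 0\le v_i\le\mu_i-L_i\le1. \tag{4}
$$

Fix $\eta>0$, which is used only in the analysis, and define the nonincreasing potential
$$
\Phi:=\sum_{i\le m}v_i\,\mathbb 1\{v_i\ge2\eta\}.
$$
In the next lemma, $\varepsilon$ and $q$ take their values from Algorithm 1 during a trial phase and are zero during a holding phase.

**Lemma C.2.** *On $\mathcal G$, in every period $t$,*
$$
\mu(A^*)-\mu(B_t)\le2\Phi+4\varepsilon q\,\mathbb 1\{\varepsilon>\eta\}+4\eta m\,\mathbb 1\{\eta>\Delta/4\}.
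$$

**Proof.** Write $B=B_t$ and $\ell:=|H\setminus B|\le q$. The set $B$ is obtained from $H$ by exchanging $\ell$ holders rated at most $\lambda+\varepsilon$ for challengers rated at least $\lambda-\varepsilon$. Hence $\sum_{j\in B}L_j\ge\sum_{i\le m}y_i-2\varepsilon\ell$.

Let $K'\subseteq A^*\cap B$ be any set on which $y_i=L_i$. Cancelling the workers of $K'$ and using $\mu_j\ge L_j$ for the rest of $B$ gives
$$
\mu(A^*)-\mu(B)\le\sum_{i\in A^*\setminus K'}v_i+2\varepsilon\ell. \tag{5}
$$
With $K'=\emptyset$, the right side is at most $\Phi+2\eta m+2\varepsilon q$. This proves the lemma when $\eta>\Delta/4$.

Now let $\eta\le\Delta/4$ and $K:=\{i\le m:v_i<2\eta\}$. For $i\in K$ we have $y_i>\mu_{m+1}+2\eta$, so (4) gives $L_i=y_i$. Only optimal workers can be rated above $\mu_{m+1}$, so $K\subseteq H$.

*Case 1: $\varepsilon>\eta$.* Take $K'=K\cap B$. Since $|K\setminus B|\le q$, the right side of (5) is at most $\Phi+2\eta q+2\varepsilon q\le\Phi+4\varepsilon q$.

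*Case 2: $\varepsilon\le\eta$.* We may assume that $B$ contains some $j>m$. Then $\lambda-\varepsilon\le L_j\le\mu_{m+1}$. Every worker outside $B$ is rated at most $\lambda+\varepsilon\le\mu_{m+1}+2\eta$, so $K\subseteq B$ and $\ell\le m-|K|$. With $K'=K$, the right side of (5) is at most $\Phi+2\eta(m-|K|)\le2\Phi$. ∎

### C.3 Progress over a Learning Cycle

An optimal worker is *held up* in a completed round of cycle $s$ if either of the following occurs:

- it is a holder during the holding phase and works fewer than $\tau_s/2$ periods of that phase;
- it is a non-holder during the holding phase and is not idle at the end of the round.

For $2\le s<S$, an optimal worker is *regular* in cycle $s$ if none of its trials in that cycle fails, and it is not held up in any round of cycle $s$ or in the last round of cycle $s-1$.

**Lemma C.3.** *Let $2\le s<S$. On $\mathcal G_{s+1}$, at the end of cycle $s$,*
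$$
\sum_{i\ \mathrm{regular}}v_i^2\le\frac{400k\Lambda^2}{\tau_s}.
$$

**Proof.** Suppose a regular worker $i$ is a holder at the start of a round of cycle $s$. It was then a holder in the preceding holding phase, worked at least $\tau_{s-1}/2=\tau_s/4$ periods there, and was updated. By (2),
$$
\mu_i-L_i\le4\sqrt{\Lambda/\tau_s}. \tag{6}
$$

Let $r^*$ be the first round of cycle $s$ whose trial phase is skipped. It exists because in round $\Lambda$ we have $V\ge n_\Lambda>T\ge\tau_s$. We claim that every regular $i$ satisfies $\mu_i-L_i\le2^{1-r}$ at the start of each round $r\le r^*$.

This is clear for $r=1$. Assume it for some $r<r^*$, and write $\varepsilon=2^{1-r}$.

- If $i$ is a holder, then $\tau_s\ge V\ge4n_r$, and (6) gives $\mu_i-L_i\le\varepsilon/2$.
- If $i$ is not a holder, it is idle because it was not held up. Also $L_i\ge\mu_i-\varepsilon\ge\lambda-\varepsilon$, so $i$ is a challenger. Its trial succeeds, and (2) gives $\mu_i-L_i\le2\sqrt{\Lambda/n_r}=\varepsilon/2$.

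This proves the claim.

Now consider the start of round $r^*$, with its values of $\varepsilon$, $q$, and $\lambda$. A regular holder has $v_i^2\le16\Lambda/\tau_s$ by (4) and (6). A regular non-holder has $v_i\le\varepsilon$ and
$$y_i\le\mu_i\le L_i+\varepsilon\le\lambda+\varepsilon.$$
The $y_i$ are the holders' ratings, and exactly $q$ of these are at most $\lambda+\varepsilon$. So there are at most $q$ regular non-holders.

The trial phase is skipped and $4\Lambda\omega\le\tau_s/2$, so $12\Lambda kn_{r^*}/q>\tau_s/2$. Equivalently, $q\varepsilon^2<384k\Lambda^2/\tau_s$. Therefore
$$
\sum_{i\ \mathrm{regular}}v_i^2\le\frac{16m\Lambda}{\tau_s}+q\varepsilon^2\le\frac{400k\Lambda^2}{\tau_s}.
$$
The $v_i$ are nonnegative and nonincreasing, so the bound persists to the end of the cycle. ∎

Let $\Phi_s$ be the potential at the start of cycle $s$, and let $\alpha_s:=\tau_s\,\mathbb E[\Phi_s\mathbb 1_{\mathcal G_s}]$.

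**Lemma C.4.** *We have $\sum_{s=1}^S\alpha_s\le312\Lambda^2\Gamma+800k\Lambda^3/\eta$.*

**Proof.** For $2\le s<S$, let $N_s$ count the pairs (optimal worker, round) in which the worker is held up, over cycle $s$ and the last round of cycle $s-1$. Since $v\,\mathbb 1\{v\ge2\eta\}\le v^2/(2\eta)$, Lemma C.3 shows that on $\mathcal G_{s+1}$,
$$
\Phi_{s+1}\le\sum_{i\le m}v_i\,\mathbb 1\{v_i\ge2\eta\}\,\mathbb 1\{\text{a trial of }i\text{ fails in cycle }s\}+N_s+\frac{200k\Lambda^2}{\eta\tau_s},
$$
where $v_i$ is evaluated at the start of cycle $s$. These values and the event $\mathcal G_s\supseteq\mathcal G_{s+1}$ are determined by the history at that time. Given that history, Lemma C.1 and a union bound over the $\Lambda$ rounds bound each failure probability by $1/4$. Multiplying by $\tau_{s+1}=2\tau_s$ and taking expectations gives
$$
\alpha_{s+1}\le\tfrac12\alpha_s+2\tau_s\mathbb EN_s+400k\Lambda^2/\eta. \tag{7}
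$$

It remains to bound the terms $N_s$. If a holder is held up in a round of cycle $s$, a stand-in occupies its position for at least $\tau_s/2$ periods of the holding phase. If a non-holder is held up, it is pending or a stand-in throughout that phase, because non-holders are not hired during it.

Give each held-up pair the weight $\tau_s$ of its own cycle. The total weight is then at most $2I+(I+W)$. A pair from cycle $s$ is counted only in $N_s$ and possibly $N_{s+1}$. By Lemma B.1,
$$
\sum_s\tau_s\mathbb EN_s\le3\,\mathbb E[3I+W]\le66\Lambda^2\Gamma .
$$
Finally, $\alpha_1+\alpha_2\le24\Lambda m\omega$. Summing (7) and rearranging proves the lemma. ∎

## D Proof of the Regret Bounds

We prove Theorems 5.2 and 5.5 together by summing Lemma C.2 over time.

Cycle $s$ has $4\Lambda\tau_s$ periods, and $\Phi\le\Phi_s$ throughout it. By Lemma C.4, the term $2\Phi$ contributes at most
$$8\Lambda\sum_s\alpha_s=O(\Lambda^3\Gamma+k\Lambda^4/\eta).$$

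A trial phase with $\varepsilon>\eta$ lasts $3V\le15\Lambda(\omega+3kn_r/q)$ periods. Through the term $4\varepsilon q$, it contributes at most
$$
60\Lambda\varepsilon(q\omega+3kn_r)\le60\Lambda\big(m\omega+48k\Lambda/\eta\big).
$$
There are at most $\Lambda^2$ trial phases.

Substituting these bounds and Lemma B.1 into (3) shows that, for a universal constant $C$ and every $\eta>0$,
$$
\operatorname{Regret}(T)\le4\eta mT\,\mathbb 1\{\eta>\Delta/4\}+C\Big(\frac{k\Lambda^4}{\eta}+\Lambda^2kc+\Lambda^3\Gamma\Big).
$$
The choice $\eta=\Lambda^2\sqrt{k/(mT)}$ gives Theorem 5.2. The choice $\eta=\Delta/4$ gives Theorem 5.5. ∎

## E Proof of Lower Bounds

Assume $k\ge2m$. Call the workers outside $A_0$ *outsiders*, and put $n:=\lfloor(k-m)/2\rfloor$. In Sections E.1 and E.2, a *good* worker always produces $1$ and a *bad* worker always produces $0$. The *loss* is the realized regret, including costs and fees. Each argument bounds the average regret over a random instance, so the bound also holds for some fixed instance.

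### E.1 The Cost of Honoring Hires

**Lemma E.1.** *Let $d,x\ge1$ be integers with $d\le\omega$ and $3xd\le T$, and let $\rho\in[0,1]$. Suppose each delay is uniform on $\{d,2d,\dots,2xd\}$ with probability $\rho$ and equals $d$ otherwise. Then every policy has, on some instance with $\Delta=1$,*
$$
\operatorname{Regret}(T)\ge\frac{xd}{6}\Big(1-e^{-n\beta\rho/(4x)}\Big).
$$

**Proof.** The good workers are $m-1$ members of $A_0$ and one uniformly random outsider $g^*$.

*One unwanted admission costs $d$.* Suppose a bad worker is admitted in period $t$. Some good worker $g$ is not active just after this admission. If $g$ is not admitted again before period $t+d$, it misses periods $t,\dots,t+d-1$. Otherwise it arrives in a period $t'\in[t,t+d)$. All delays are at least $d$, so it was then pending in periods $t'-d,\dots,t'-1$. In either case the firm loses at least $d$ during $[t-d,t+d-1]$.

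*A reference system.* Run the policy with the same internal randomness and the same delays, but with $g^*$ bad. This reference system is independent of $g^*$, and it agrees with the true system until $g^*$ first produces output.

Put $h:=xd$. In the reference system, list in order the first hire of each outsider hired by period $h$, stopping after $n$ entries. Let $E$ be the event that the list has $n$ entries. For $b=1,\dots,x$, let $U_b$ count the listed hires that arrive in the interval
$$\mathcal I_b:=(h+(b-1)d,\ h+bd].$$
Given the reference system, $g^*$ is unlisted with probability at least $1/2$. Suppose it is unlisted.

If $E$ fails, then $g^*$ is not hired by period $h$ in either system. The loss is at least $xd$.

If $E$ holds, all listed hires also occur in the true system with the same delays, and all are of bad workers. For each $b$, the firm either cancels all $U_b$ arrivals or admits one of them. Since $f\ge\beta d$, it loses at least
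$$d\min\{1,\beta U_b\}\ge d(1-e^{-\beta U_b})$$
during $\mathcal I_b$ and the two adjacent intervals of length $d$. These windows lie in $[1,3xd]$, and each period belongs to at most three of them.

Combining the two cases,
$$
\operatorname{Regret}(T)\ge\frac d6\sum_{b=1}^x\Big(1-\mathbb E\big[\mathbb 1_Ee^{-\beta U_b}\big]\Big). \tag{8}
$$

*Late arrivals cannot be avoided.* For a hire in any period $t\le h$, exactly one delay in $\{d,2d,\dots,2xd\}$ puts its arrival in $\mathcal I_b$. Given everything preceding the hire, including earlier delays, it thus arrives in $\mathcal I_b$ with probability at least $\rho/(2x)$.

Let $\xi_\ell$ equal $0$ if the list has no $\ell$th entry, $e^{-\beta}$ if that entry arrives in $\mathcal I_b$, and $1$ otherwise. Then
$$
\mathbb E[\xi_\ell\mid\xi_1,\dots,\xi_{\ell-1}]\le1-(1-e^{-\beta})\frac{\rho}{2x}\le e^{-\beta\rho/(4x)},
$$
where we used $1-e^{-\beta}\ge\beta/2$. Since $\mathbb 1_Ee^{-\beta U_b}=\prod_{\ell\le n}\xi_\ell$, its expectation is at most $e^{-n\beta\rho/(4x)}$. Substituting into (8) proves the lemma. ∎

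### E.2 The Cost of Searching the Pool

Let every delay equal $\omega$, and let the good workers be $m$ uniformly random outsiders. Order the outsiders by the period in which they first work, breaking ties and appending those who never work by a fixed rule.

Outsiders who have not yet worked are exchangeable given the history, so the good workers occupy a uniformly random set of places in this order. If $G$ is the number of good workers among the first $n$, then
$$
\mathbb EG=\frac{nm}{k-m}\le\frac m2. \tag{9}
$$

**Lemma E.2.** *On this random instance, every policy has expected regret at least $\min\{m\omega,mT\}$ and at least $\frac18\min\{kc,mT\}$.*

**Proof.** No outsider works in the first $\omega$ periods, which gives the first bound.

If more than $n$ outsiders work, the firm pays at least $c(n+1)\ge kc/4$. Otherwise it loses at least $m-G$ in every period. The loss is therefore at least $(1-G/m)\min\{kc/4,mT\}$, and (9) gives the second bound. ∎

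**Proof of Proposition 5.4 and Remark 5.6.** The workers arriving in periods $t+1,\dots,t+\omega$ are all pending at the end of period $t$, so there are at most $Q$ of them. No one arrives in the first $\omega$ periods. Hence at most $Q\lfloor(t-1)/\omega\rfloor$ outsiders have worked by period $t$.

This number is at most $n$ whenever $t-1\le\omega(k-m)/(2Q)$. By (9), each such period has expected loss at least $m/2$. There are at least $\min\{T,k\omega/(4Q)\}$ such periods, which proves the proposition.

For the remark, let each hire arrive in the first later period that is congruent to $1$ modulo $\omega$. All delays are at most $\omega$, and the workforce changes only in those periods. Under any policy, at most $m\lfloor(t-1)/\omega\rfloor$ outsiders have worked by period $t$. The same argument applies with $Q=m$. ∎

### E.3 The Statistical Cost

This bound is standard. We include a proof that covers all $k\ge2m$.

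**Lemma E.3.** *With zero delays, every policy has regret at least $\frac1{300}\min\{mT,\sqrt{mkT}\}$ on some instance.*

**Proof.** Let $\delta:=\frac1{10}\min\{1,\sqrt{k/(mT)}\}$ and $\pi:=m/(4k)\le1/8$. Each worker is independently *special* with probability $\pi$. Outputs are Bernoulli, with mean $1/2+\delta$ for special workers and $1/2$ for the others.

Let $Z$ be the number of special workers. The inequality $\min\{Z,m\}\ge Z-Z(Z-1)/(2m)$ gives $\mathbb E\min\{Z,m\}\ge7m/32$.

Let $a_j$ be the expected number of periods that $j$ works, given that it is not special. Then $\sum_ja_j\le mT/(1-\pi)\le8mT/7$. The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+\delta)$ is at most $4\delta^2$. By the chain rule, Pinsker's inequality, and Jensen's inequality, a special worker $j$ works at most $a_j+T\delta\sqrt{2a_j}$ periods in expectation.

By the Cauchy–Schwarz inequality, the expected total work of special workers is at most
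$$
\pi\sum_j\big(a_j+T\delta\sqrt{2a_j}\big)\le mT\Big(\frac17+\frac1{10\sqrt7}\Big).
$$
The regret is thus at least $\delta mT\big(\frac7{32}-\frac17-\frac1{10\sqrt7}\big)\ge\delta mT/30$. ∎

### E.4 Proof of Proposition 5.1

The instances in Lemmas E.2 and E.3 lie in every $\mathcal C_p$. They give the terms $\sqrt{mkT}$, $kc$, and $m\omega$, each truncated at $mT$. Put $\theta:=(\beta k)^{1/(p+1)}$. It remains to prove a lower bound of order $\min\{\theta\omega,T\}$.

If $\omega=1$, this follows from Lemma E.3, because $\theta\le\sqrt k$. For $\omega\ge2$, set
$$
d:=\lfloor\omega/2\rfloor\ge\omega/3,\qquad x:=\big\lfloor\min\{\theta/2,\ T/(3d)\}\big\rfloor .
$$
If $x=0$, then $\min\{\theta\omega,T\}\le2\min\{\omega,T\}$, and Lemma E.2 suffices.

If $x\ge1$, apply Lemma E.1 with $\rho:=(2x)^{-p}$. The instance belongs to $\mathcal C_p$, because
$$
\mathbb ED_j^p\le d^p+\rho(2xd)^p=2d^p\le\omega^p .
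$$
Since $\theta\ge2$, we have $k\ge4$ and $n\ge k/8$. Using $2x\le\theta$,
$$
\frac{n\beta\rho}{4x}=\frac{n\beta}{2(2x)^{p+1}}\ge\frac n{2k}\ge\frac1{16}.
$$
Also $xd\ge\frac1{12}\min\{\theta\omega,T\}$. Lemma E.1 therefore gives
$$
\operatorname{Regret}(T)\ge\frac{1-e^{-1/16}}{72}\min\{\theta\omega,T\}.
$$

Finally, $\Psi$ is at most four times the largest of the four truncated terms. Choosing the construction for that term completes the proof. ∎
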